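# Function Computation and Identification over Multiple-Access Channels with Correlated Randomness at the Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders encode one message each, and a receiver must decide whether the messages are equal. The senders use a discrete memoryless multiple-access channel $n$ times, and each observes one side of $n$ independent samples of a correlated source. We determine how the largest number $M$ of messages grows, for every channel over which both senders can transmit and all fixed positive error probabilities with sum below one. For every finite source, the doubly exponential identification capacity equals the Gács–Körner common information. For a Gaussian source with correlation $0<\rho<1$, we prove
$$\log\log M=(1+o(1))\,\frac{(\log n)^2}{\log(1/\rho^2)} .$$
Dependent finite sources without common information also have $\log\log M=\Theta((\log n)^2)$, but for them we only bound the constant. The converses hold for every Boolean function of the two messages. The codes work for every function with margin $n^{-o(1)}$, including $K$-identification with $K\le n^{o(1)}$.

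## I. Introduction

A receiver often needs only one bit of information about a long message. Ahlswede and Dueck [2] showed how much can be saved when this bit says whether the message equals one that the receiver holds: with stochastic encoding, the number $M$ of messages grows doubly exponentially in the blocklength $n$. This task, identification (ID), and its many variants are surveyed in [3].

How much of the gain remains if the receiver holds neither message? Suppose that Alice and Bob control two machines, and that a monitor checks over a common uplink whether their configurations agree. Rosenberger, Boche, Cabrera, and Deppe [1] introduced locally homomorphic channels to study such bipartite encoders. Their aim was to learn for which tasks randomness makes communication more efficient. They obtained deterministic ID-codes of exponential size, and left open whether their construction extends to super-exponential message sets.

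The answer depends on the randomness that the encoders have. With noiseless links, the problem is equality testing in Yao's simultaneous message model [4]. Independent randomness gives $\log M=\Theta(n^2)$ [5]–[7], whereas $n$ identical random bits give $\log M=2^{\Theta(n)}$ [8]. Separate devices can, however, usually expect only *correlated* observations, such as two measurements of one physical process. When one message is at the receiver, correlation can be turned into common randomness by communicating [9]. Our senders cannot communicate with each other. The rate at which they can agree on random bits is the Gács–Körner common information [10], [11], which is zero for generic sources.

This fact does not give a converse, because ID does not require agreement. Bavarian, Gavinsky, and Ito [12] showed that any dependent source allows equality testing with constant communication, given enough samples. Protocols for other functions, based on estimating inner products, appear in [13], [14]. The closest work to ours is by Kundu and Lalonde [15]. For $\rho$-correlated bits and an integer $d$, they test equality with $\rho^{-6d}2^{O(d)}$ bits of communication and $\rho^{-6d}2^{O(d)}(\log M)^{1/d}$ samples. They also show that constant communication requires $(\log M)^{\Omega(1)}$ samples. With $d$ a small multiple of $\log n$, their costs already give $\log\log M=\Omega((\log n)^2)$. In the Shannon regime, the senders may have enough channel uses to forward all their samples. We know of no earlier converse that excludes even doubly exponential growth there.

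We prove such converses, together with codes that attain them. For $n$ samples of a finite source, $\frac1n\log\log M$ tends to the Gács–Körner common information. Neither local randomness nor a better channel adds to this rate. For Gaussian sources, we determine the capacity on the scale $M=\exp\exp(R(\log n)^2)$: it is $1/\log(1/\rho^2)$, with a strong converse. Dependent finite sources without common information have the same scale, and we bound their constant from both sides.

Section II fixes the model, in which the number of samples may also differ from $n$. Section III-A constructs the codes. The main step is in Section III-B: all that a decoder can learn from an encoder is approximately determined by the encoder's values on a certain random set of source sequences. We bound the size of this set for Gaussian sources in Section III-C and for finite sources in Section III-D. Section III-E collects the results for ID and $K$-ID.

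## II. Definitions

Logarithms and entropies are to base $e$. We write $|\cdot|$ for cardinality and for the Euclidean norm. All maps on continuous spaces are measurable.

### A. Channels, sources, and codes

**Definition 1.** A discrete memoryless *multiple-access channel* $\phi$ has finite input alphabets $\mathcal X_1,\mathcal X_2$ and a finite output alphabet. It is *nondegenerate* if each sender can change the output distribution for some fixed input of the other.

For a nondegenerate channel, time sharing and the channel coding theorem give a constant $c>0$ such that each sender can transmit $\lfloor cn\rfloor$ bits in $n$ uses, with vanishing maximal error probability.

**Definition 2.** A *source* is a pair of random variables $(U,V)$ on $\mathcal U\times\mathcal V$. It is *finite* if both alphabets are finite, and we then omit letters of probability zero. It is *Gaussian with correlation $\rho$* if $U,V$ are jointly Gaussian with zero means, unit variances, and $\mathbb E[UV]=\rho$. We write $(\mathbf U,\mathbf V)$ for $N$ independent copies of $(U,V)$.

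All sources in this paper are finite or Gaussian.

**Definition 3.** Let $f:\mathcal A\times\mathcal B\to\{0,1\}$. An $(f,n,N,\boldsymbol\lambda)$-*code* consists of two encoders and a decoder, each with its own independent local randomness. The first encoder maps $(a,\mathbf U)$ to $\mathcal X_1^n$, and the second maps $(b,\mathbf V)$ to $\mathcal X_2^n$. The decoder maps the channel output to a bit. For every $(a,b)$, this bit must equal $f(a,b)$ with probability at least $1-\lambda_{f(a,b)}$.

These are the function codes of [1] with a bipartite encoder, extended by a source. For $K$-ID, $\mathcal A=\{1,\dots,M\}$, $\mathcal B$ consists of the $K$-subsets of $\mathcal A$, and $f(a,b)=1$ exactly if $a\in b$. ID is the case $K=1$.

Throughout, we fix a nondegenerate channel, a source, and $\lambda_0,\lambda_1>0$ with
$$\Delta:=1-\lambda_0-\lambda_1>0 .$$
Implied constants depend only on these. We put $\ell:=\log n\cdot\log N$, and let $n$ and $N=N(n)$ tend to infinity such that
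$$\log\ell=o(\min\{\log n,\log N\}). \tag{1}$$
This holds for $N=n$, and whenever $N$ grows like a positive power of $n$.

### B. Measuring functions and sources

We assume that the table of $f$ has no repeated rows or columns, since the encoders can merge them.

**Definition 4.** The *size* of $f$ is $|f|:=\max\{|\mathcal A|,|\mathcal B|\}$. It has *margin* $\mu>0$ if there are unit vectors $p_a,q_b$ in some Euclidean space such that
$$(2f(a,b)-1)\langle p_a,q_b\rangle\ge\mu\qquad\text{for all }a,b .$$

**Definition 5.** The *maximal correlation* $\rho$ of a source is the supremum of $\mathbb E[g_1(U)g_2(V)]$ over functions with zero mean and unit variance, and is zero if there are no such functions. If $0<\rho<1$, we put $\kappa:=\log(1/\rho^2)$.

For a Gaussian source with positive correlation, this is the correlation, attained by the identity functions.

**Definition 6.** The *support graph* of a finite source is the bipartite graph that joins $u$ and $v$ if $\Pr\{U=u,V=v\}>0$. Let $W$ be the connected component that contains $U$ and $V$. The *Gács–Körner common information* is $H(W)$.

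For a finite source, $\rho=0$ exactly if $U,V$ are independent, and $\rho=1$ exactly if $H(W)>0$ [11].

## III. Codes and correlated sources

### A. Bipartite encoders from correlated features

As in [13], [14], our receiver estimates an inner product from Gaussian projections. The next lemma shows that the projections can be fixed in advance, and that all of them can use the same source samples.

**Lemma 1.** Let $f$ have margin $\mu$, and let $r,\Lambda>0$ and $0<\delta<1$. Let $\Phi_1(\mathbf U),\Phi_2(\mathbf V)\in\mathbb R^D$ each be a unit vector or zero, with
$$\mathbb E[\Phi_i\Phi_i^{\mathsf T}]\preceq I/\Lambda\quad(i=1,2),\qquad \Pr\{\langle\Phi_1,\Phi_2\rangle<r\}\le\delta .$$
Suppose that the integer $t$ satisfies
$$t\ge\frac{5\log(1/\delta)}{\mu^2r^2},\qquad \log(|\mathcal A||\mathcal B|)<\frac{\delta^4\Lambda}{16t^2}. \tag{2}$$
Then $f$ can be computed with maximal error probability at most $4\delta$ from $t$ noiseless bits per sender, without local randomness.

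*Proof.* Let $G=(G_1,\dots,G_t)$ be matrices with independent standard normal entries, and set
$$X_i=p_a^{\mathsf T}G_i\Phi_1,\qquad Y_i=q_b^{\mathsf T}G_i\Phi_2 .$$
The senders transmit the signs of the $X_i$ and of the $Y_i$. The decoder outputs $1$ if more than half of the sign pairs agree.

Fix $(a,b)$, and let $\mathcal E\subseteq\mathbb R^{2t}$ be the set of $(X,Y)$ that cause an error. With $\zeta=\delta/(2t)$, define
$$\chi(y)=\max\{0,\,1-\operatorname{dist}(y,\mathcal E)/\zeta\},\qquad \operatorname{err}(G)=\mathbb E_{\mathbf U,\mathbf V}\,\chi(X,Y).$$
For a fixed $G$, the error probability is at most $\operatorname{err}(G)$.

Fix source sequences with $\langle\Phi_1,\Phi_2\rangle\ge r$. Over the choice of $G$, the pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with unit variances and correlation $\varrho=\langle p_a,q_b\rangle\langle\Phi_1,\Phi_2\rangle$. Their signs agree with probability $\frac12+\frac1\pi\arcsin\varrho$. By Hoeffding's inequality,
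$$\Pr\{(X,Y)\in\mathcal E\}\le e^{-2t\mu^2r^2/\pi^2}\le\delta .$$
Outside $\mathcal E$, the function $\chi$ vanishes unless some coordinate has absolute value at most $\zeta$, which has probability at most $2t\zeta=\delta$. Including the exceptional source sequences, we get $\mathbb E\operatorname{err}(G)\le3\delta$.

Since $\chi$ is $(1/\zeta)$-Lipschitz, the Cauchy–Schwarz inequality and the bound on $\mathbb E[\Phi_i\Phi_i^{\mathsf T}]$ give
$$|\operatorname{err}(G)-\operatorname{err}(G')|\le\frac1\zeta\Big(\frac2\Lambda\sum_i\|G_i-G_i'\|_F^2\Big)^{1/2}.$$
A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\delta$ with probability at most $e^{-\delta^2/(2C^2)}$ [23, Theorem 5.6]. Hence
$$\Pr\{\operatorname{err}(G)>4\delta\}\le e^{-\delta^4\Lambda/(16t^2)} .$$
By (2) and the union bound, one $G$ works for all $(a,b)$. ∎

**Theorem 1.** Let $f_n$ have margin $n^{-o(1)}$, and fix $0<\eta<1$. For all large $n$, there is an $(f_n,n,N,\boldsymbol\lambda)$-code without local randomness in each of the following cases:

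(a) $0<\rho<1$ and $\log\log|f_n|\le(1-\eta)\,\ell/\kappa$;

(b) the source is finite, $H(W)>0$, and $\log\log|f_n|\le(1-\eta)NH(W)$.

*Proof.* Take $\delta=\min\{\lambda_0,\lambda_1\}/5$, and a transmission code for $t=\lfloor cn\rfloor$ bits per sender with maximal error probability at most $\delta$. It suffices to find features that satisfy Lemma 1.

(a) Let $g_1,g_2$ attain the maximal correlation. They have finite fourth moments. Put
$$d=\lfloor(1-\eta/2)(\log n)/\kappa\rfloor,\qquad N'=\lfloor N/d\rfloor,$$
and choose disjoint blocks $I_1,\dots,I_d$ of $N'$ samples each. Define
$$\Psi_1=\bigotimes_{i=1}^d\frac{(g_1(U_j))_{j\in I_i}}{\sqrt{N'}},\qquad \Psi_2=\bigotimes_{i=1}^d\frac{(g_2(V_j))_{j\in I_i}}{\sqrt{N'}} .$$
Then $\mathbb E[\Psi_i\Psi_i^{\mathsf T}]=(N')^{-d}I$.

Each of $|\Psi_1|^2$, $|\Psi_2|^2$, and $\rho^{-d}\langle\Psi_1,\Psi_2\rangle$ is a product of $d$ independent factors with mean $1$ and variance $O(1/N')$. By (1), $d/N'\to0$. Thus all three tend to $1$ in probability.

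Let $\Phi_i=\Psi_i/|\Psi_i|$ if $|\Psi_i|^2\ge\frac12$, and $\Phi_i=0$ otherwise. For large $n$, these features satisfy the hypotheses of Lemma 1 with $\Lambda=(N')^d/2$ and $r=\rho^d/2$. Moreover,
$$t\mu^2r^2\ge n^{\eta/2-o(1)},\qquad \log\Lambda=(1-\eta/2-o(1))\,\ell/\kappa,\qquad \log t=o(\ell).$$
Hence (2) holds.

(b) Both senders know the sequence $\mathbf W$ of components. Let $\Phi_1=\Phi_2$ be the standard basis vector indexed by $\mathbf W$ if the observed sequence has probability at most $1/\Lambda:=e^{-(1-\eta/2)NH(W)}$. Let both be zero otherwise. By the law of large numbers, the hypotheses hold with $r=1$. Since $\log n=o(N)$ by (1), so does (2). ∎

### B. Describing an encoder by few of its values

Fix an $(f,n,N,\boldsymbol\lambda)$-code. In all converses, we even let the decoder see $\mathbf U$ and $\mathbf V$. Let $\tau(u,v,x,z)$ be the probability that it outputs $1$, given source sequences $u,v$ and channel inputs $x\in\mathcal X_1^n$, $z\in\mathcal X_2^n$. We extend $\tau$ linearly to distributions of $x$.

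A *strategy* $F$ assigns a distribution $F(u)$ on $\mathcal X_1^n$ to each $u\in\mathcal U^N$. A *profile* is a function $\psi:\mathcal V^N\times\mathcal X_2^n\to[0,1]$. The profile of a strategy and the seminorm that we use to compare profiles are
$$TF(v,z)=\mathbb E\big[\tau(\mathbf U,v,F(\mathbf U),z)\,\big|\,\mathbf V=v\big],\qquad \|\psi\|=\mathbb E\max_z|\psi(\mathbf V,z)| .$$
Let $F_a$ be the first encoder's strategy for $a$. If $a\ne a'$, some $b$ has $f(a,b)\ne f(a',b)$. The probabilities of output $1$ for these two pairs differ by at least $\Delta$. Therefore
$$\|TF_a-TF_{a'}\|\ge\Delta . \tag{3}$$

**Definition 7.** A *forward map* is a random function $\alpha:\mathcal U^N\to\mathcal V^N$ such that, for every $u$, $\alpha(u)$ has the law of $\mathbf V$ given $\mathbf U=u$. A *backward map* $\beta:\mathcal V^N\to\mathcal U^N$ is defined symmetrically.

The joint law of the values at different arguments is ours to choose.

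We alternate between two operations. The first estimates a profile from samples of a strategy, as Babai and Kimmel do [7]. The second fits a new strategy to the estimate. It uses multiplicative weights [16] with one sample per round, as in [17], and resembles the simulation arguments of [18], [19]. Both operations nearly preserve the profile, and both read their input only at points reached by random maps. After many alternations, only long compositions of maps matter. We will choose the maps so that these compositions almost forget their argument.

Let $h=\log\big(2\max\{|\mathcal X_1|,|\mathcal X_2|\}^n\big)=O(n)$. For an integer $L\ge1$, let $\epsilon=\sqrt{2h/L}$. We use two standard consequences of Hoeffding's lemma [22, Theorem 2.2 and Appendix A]. In both, $j$ ranges over at most $e^h$ values and $l$ over $1,\dots,L$.

* If $g_l(j)\in[-1,1]$ are arbitrary and $\pi_l$ is the distribution with $\pi_l(j)\propto\exp\big(\epsilon\sum_{i<l}g_i(j)\big)$, then
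$$\max_j\sum_l g_l(j)\le\sum_l\sum_j\pi_l(j)g_l(j)+\epsilon L . \tag{4}$$
* If, for each $j$, the $D_l(j)$ are martingale differences, each confined given the past to an interval of length $2$, then
$$\mathbb E\max_j\sum_lD_l(j)\le\epsilon L . \tag{5}$$

**Lemma 2.** For a strategy $F$ and independent backward maps $\beta_1,\dots,\beta_L$, the profile
$$\hat TF(v,z)=\frac1L\sum_{l}\tau\big(\beta_l(v),v,F(\beta_l(v)),z\big)$$
satisfies $\mathbb E\|\hat TF-TF\|\le\epsilon$. The same holds if $F(\beta_l(v))$ is replaced by $x(\beta_l(v),\omega_l)$, where the $\omega_l$ are independent of each other and of the maps, and $x(u,\omega_l)\in\mathcal X_1^n$ has law $F(u)$ for every $u$.

*Proof.* For fixed $v,z$, the summands are independent, lie in $[0,1]$, and have mean $TF(v,z)$. Apply (5) with $j$ ranging over $z$ and a sign, and average over $v$. ∎

**Lemma 3.** Let $\alpha_1,\beta_1,\dots,\alpha_L,\beta_L$ be independent forward and backward maps. There is a rule, depending only on $\tau$ and these maps, that turns each profile $\psi$ into a strategy $R\psi$ such that the following holds.

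(a) For every profile $\psi$ and strategy $F$, $\ \mathbb E\|TR\psi-\psi\|\le\|TF-\psi\|+3\epsilon$.

(b) $R\psi(u)$ depends on $\psi$ only through its values at the points
$$\alpha_{i_0}\circ\beta_{i_1}\circ\alpha_{i_2}\circ\dots\circ\alpha_{i_{2j}}(u),\qquad j\ge0,\quad i_0<i_1<\dots<i_{2j}.$$

*Proof.* We recursively define strategies $P_l$ and distributions $Q_l(v)$ on pairs $(z,s)\in\mathcal X_2^n\times\{-1,1\}$ by
$$P_l(u)(x)\propto\exp\Big(-\epsilon\sum_{i<l}c_i(u,x)\Big),\qquad Q_l(v)(z,s)\propto\exp\Big(\epsilon\sum_{i<l}s\,e_i(v,z)\Big),$$
where
$$c_i(u,x)=\sum_{z,s}Q_i(\alpha_i(u))(z,s)\;s\,\tau(u,\alpha_i(u),x,z),$$
$$e_i(v,z)=\tau\big(\beta_i(v),v,P_i(\beta_i(v)),z\big)-\psi(v,z).$$
Both $c_i$ and $e_i$ take values in $[-1,1]$. Put $R\psi=\frac1L\sum_lP_l$.

To compute $P_l(u)$, we need only $Q_i(\alpha_i(u))$ for $i<l$. To compute $Q_l(v)$, we need only $\psi(v,\cdot)$ and $P_i(\beta_i(v))$ for $i<l$. This proves (b) by induction.

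For (a), write
$$\langle Q,\psi'\rangle=\mathbb E_{\mathbf V}\sum_{z,s}Q(\mathbf V)(z,s)\,s\,\psi'(\mathbf V,z),$$
which is linear in $\psi'$ and at most $\|\psi'\|$. The functions $P_l,Q_l$ depend only on the maps with index below $l$. Condition on those maps. Then $(\mathbf U,\alpha_l(\mathbf U))$ has the law of $(\mathbf U,\mathbf V)$. Thus, for $P=P_l$ and for $P=F$,
$$\mathbb E\sum_xP(\mathbf U)(x)\,c_l(\mathbf U,x)=\langle Q_l,TP\rangle . \tag{6}$$
Under the same conditioning,
$$\mathbb E\,e_l(v,z)=(TP_l-\psi)(v,z). \tag{7}$$

Apply (4) to the gains $-c_l(u,x)$ at each $u$, and take expectations. By (6),
$$\mathbb E\sum_l\langle Q_l,TP_l\rangle\le\mathbb E\sum_l\langle Q_l,TF\rangle+\epsilon L . \tag{8}$$
Next, apply (4) to the gains $s\,e_l(v,z)$ at each $v$. By (7) and (8),
$$\mathbb E\max_{z,s}\sum_ls\,e_l(\mathbf V,z)\le\mathbb E\sum_l\langle Q_l,TP_l-\psi\rangle+\epsilon L\le L\|TF-\psi\|+2\epsilon L .$$
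Finally, for fixed $v$, the terms $s\,(TP_l-\psi-e_l)(v,z)$ are martingale differences by (7). Hence (5) gives
$$L\,\mathbb E\|TR\psi-\psi\|=\mathbb E\max_{z,s}\sum_ls\,(TP_l-\psi)(\mathbf V,z)\le L\|TF-\psi\|+3\epsilon L .\qquad∎$$

We now iterate the two operations. Given integers $k\ge1$ and $2\le M\le|\mathcal A|$, set
$$L=\big\lceil 2h\,(192k/\Delta)^2\big\rceil,\qquad S=\big\lceil(8/\Delta)\log(2M)\big\rceil . \tag{9}$$
Draw $kL$ forward maps and $2kL$ backward maps, all independent. A *word of length $j$* is a composition $\alpha\circ\beta\circ\dots\circ\alpha'\circ\beta'$ of $2j$ of these maps, alternating between the two kinds and using none twice. There are finitely many words, and at most $(2k^2L^2)^k$ of them have length $k$.

Let $\mathcal T\subseteq\mathcal V^N$ satisfy $\Pr\{\mathbf V\in\mathcal T\}\ge1-\Delta/4$. Independently of the maps and of each other, draw *test points* $v_1,\dots,v_S$ from the law of $\mathbf V$ conditioned on $\mathcal T$. Define the finite random set
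$$\mathcal Q=\{w(v_i):\ 1\le i\le S,\ w\text{ a word of length at least }k\}.$$

**Theorem 2.** Let $\gamma$ be any backward map, independent of the above. If $\mathbb E\big[\,|\gamma(\mathcal Q)|\;\big|\;\mathcal Q\,\big]\le B$ with probability at least $15/16$, then
$$\log(M/2)\le2hLB .$$

*Proof.* Select $M$ elements of $\mathcal A$. Write the first encoder as a function $x_a(u,\omega)$, with $\omega$ uniform on $[0,1]$. Draw independent copies $\gamma_l,\omega_l$, $1\le l\le L$, and set
$$\psi_0^a(v,z)=\frac1L\sum_l\tau\big(\gamma_l(v),v,x_a(\gamma_l(v),\omega_l),z\big).$$
Let $F^a_0=F_a$. For $j=1,\dots,k$, let
$$F_j^a=R\psi^a_{j-1},\qquad \psi_j^a=\hat TF^a_j .$$
Each round uses $L$ new forward maps and $2L$ new backward maps from those drawn above. The same maps serve all $a$.

By Lemma 2, $\mathbb E\|\psi_j^a-TF_j^a\|\le\epsilon$ for every $j\ge0$. Lemma 3(a), applied conditionally on the earlier rounds with $F=F^a_{j-1}$, then gives $\mathbb E\|TF^a_j-\psi^a_{j-1}\|\le4\epsilon$. By the triangle inequality and (9),
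$$\mathbb E\|\psi_k^a-TF_a\|\le(5k+1)\epsilon\le\Delta/32 .$$
Call $a$ *good* if $\|\psi^a_k-TF_a\|\le\Delta/4$. We exclude three events.

1. *Fewer than $M/2$ elements are good.* Each element fails to be good with probability at most $1/8$. By Markov's inequality, this event has probability at most $1/4$.

2. *Two good elements have profiles $\psi_k$ that agree at all test points.* By (3), good elements $a\ne a'$ satisfy $\|\psi_k^a-\psi_k^{a'}\|\ge\Delta/2$. So $\psi^a_k(v,\cdot)\ne\psi_k^{a'}(v,\cdot)$ on a set of probability at least $\Delta/2$. A test point hits this set with probability at least $\Delta/4$. The test points are independent of the profiles, so the event has probability at most $\frac12M^2e^{-S\Delta/4}\le1/8$.

3. *$\sum_l|\gamma_l(\mathcal Q)|>2LB$.* By the hypothesis and Markov's inequality, this has probability at most $1/16+1/2$.

The three bounds sum to less than one. Fix an outcome that avoids all three events.

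By Lemma 3(b) and the definition of $\hat T$, the vector $\psi_j^a(v,\cdot)$ is determined by $\psi^a_{j-1}$ at the points $w(v)$, where $w$ is a word of length at least one in the maps of round $j$. Hence the values of $\psi_k^a$ at the test points are determined by $\psi_0^a$ on $\mathcal Q$. These are in turn determined by the list
$$\big(x_a(u,\omega_l):\ 1\le l\le L,\ u\in\gamma_l(\mathcal Q)\big).$$
The rule that computes them does not depend on $a$, so distinct good elements have distinct lists. There are at most $e^{2hLB}$ lists. ∎

### C. Gaussian sources

For a Gaussian source, affine maps contract distances by $\rho$. Thus $\mathcal Q$ consists of small clusters, and we need a map $\gamma$ that takes few values on each of them. We use the Poisson functional representation of Li and El Gamal [21].

Let $p_m$ be the density of $\mathcal N(m,I_N)$. Take a Poisson process $\{(y_i,t_i)\}$ on $\mathbb R^N\times(0,\infty)$ with Lebesgue intensity. Let $\Gamma(m)$ be the $y_i$ that minimizes $t_i/p_m(y_i)$, or $0$ if there is no unique minimizer. For fixed $m$, the points $(y_i,t_i/p_m(y_i))$ form a Poisson process with intensity $p_m(y)\,dy\,dt$. Hence the minimizer almost surely exists and is unique, and $\Gamma(m)\sim\mathcal N(m,I_N)$.

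**Lemma 4.** Let $J\ge2$, and let $\delta_1,\dots,\delta_J\in\mathbb R^N$ satisfy $|\delta_j|^2\le1/\log(2J)$. If $\Sigma$ is a finite subset of a translate of $\operatorname{conv}\{0,\delta_1,\dots,\delta_J\}$, then $\mathbb E|\Gamma(\Sigma)|\le e^{7/2}$.

*Proof.* By translation invariance, assume that $\Sigma$ lies in the convex hull itself. Let $Z(y)=\max_j|\langle y,\delta_j\rangle|$. Every $m\in\Sigma$ has $|m|\le1$ and $|\langle y,m\rangle|\le Z(y)$. Therefore
$$p_-:=p_0\,e^{-Z-1/2}\le p_m\le p_0\,e^{Z}=:p_+ .$$
Let $\nu=\log(2J)\ge1$. With expectations taken under $p_0$, Jensen's inequality gives
$$\int p_+=\mathbb E\,e^Z\le\big(\mathbb E\,e^{\nu Z}\big)^{1/\nu}\le\big(2Je^{\nu/2}\big)^{1/\nu}=e^{3/2},\qquad \int p_-\ge\frac{e^{-1/2}}{\mathbb E\,e^Z}\ge e^{-2}.$$

If $(y,t)$ is the minimizer for some $m\in\Sigma$, then no other point of the process lies in
$$\{(y',t'):\ t'<t\,p_-(y')/p_+(y)\}.$$
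This region has volume at least $te^{-2}/p_+(y)$. By the Mecke formula [24, Theorem 4.1], the expected number of points whose region is empty is the integral over $(y,t)$ of the probability that the region is empty. Thus
$$\mathbb E|\Gamma(\Sigma)|\le\int\!\!\int_0^\infty e^{-te^{-2}/p_+(y)}\,dt\,dy=e^2\int p_+\le e^{7/2}.\qquad∎$$

**Theorem 3.** For a Gaussian source with correlation $0<\rho<1$, every sequence of $(f_n,n,N,\boldsymbol\lambda)$-codes satisfies
$$\log\log|f_n|\le(1+o(1))\,\frac{\log n\,\log N}{\log(1/\rho^2)} .$$

*Proof.* By symmetry, it suffices to bound $|\mathcal A|$. We apply Theorem 2 with $\mathcal T=\mathbb R^N$ and
$$M=\min\big\{|\mathcal A|,\ \lfloor\exp\exp(2\ell/\kappa)\rfloor\big\},\qquad k=\Big\lceil\frac{\log(N\ell^3)}{2\kappa}\Big\rceil .$$
By (1) and (9),
$$2k=(1+o(1))\frac{\log N}{\kappa},\qquad \log(kL)=(1+o(1))\log n,\qquad \log S=O(\ell). \tag{10}$$

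Let $\sigma=\sqrt{1-\rho^2}$. Each of the $3kL$ forward and backward maps is $y\mapsto\rho y+\sigma\xi$, with its own noise vector $\xi\sim\mathcal N(0,I_N)$. The last backward map is $\gamma(v)=\sigma\,\Gamma(\rho v/\sigma)$.

Let $\Xi$ consist of the noise vectors and the test points. These are $J=3kL+S$ standard normal vectors, and $\log J=O(\ell)$. Since $\mathbb E\,e^{|\xi|^2/4}=2^{N/2}\le e^N$, with probability at least $15/16$ we have
$$|\xi|^2\le4\big(N+\log(16J)\big)\qquad\text{for all }\xi\in\Xi . \tag{11}$$

Consider a word $w$ of length $j\ge k$. Number its noise vectors $\xi_0,\dots,\xi_{2j-1}$, starting from the map applied last. For a test point $v$,
$$w(v)=\sum_{i<2k}\sigma\rho^i\xi_i+\Big(\sum_{2k\le i<2j}\sigma\rho^i\xi_i+\rho^{2j}v\Big).$$
The first sum takes at most $(2k^2L^2)^k$ values. The bracket is a nonnegative combination of elements of $\Xi$, with total weight at most $\rho^{2k}/(1-\rho)$. Hence $(\rho/\sigma)\mathcal Q$ is covered by $(2k^2L^2)^k$ translates of the convex hull of $0$ and the vectors
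$$\delta_\xi=\frac{\rho^{2k+1}}{\sigma(1-\rho)}\,\xi,\qquad\xi\in\Xi .$$
By the choice of $k$, $\rho^{4k}\le1/(N\ell^3)$. Under (11), therefore,
$$|\delta_\xi|^2\log(2J)=O(\rho^{4k}N\ell^2)=O(1/\ell).$$
For large $n$, Lemma 4 applies to each translate, and Theorem 2 holds with $B=e^{7/2}(2k^2L^2)^k$. By (10),
$$\log\log M\le2k\log(kL)+O(k+\log n)=(1+o(1))\,\ell/\kappa .$$
For large $n$, this is below the cap in the definition of $M$, so $M=|\mathcal A|$. ∎

### D. Finite sources

On finite alphabets, compositions of random maps coalesce exactly, as in coupling from the past [20].

**Lemma 5.** For every finite source, there are single-letter forward and backward maps and constants $C<\infty$, $0<\theta<1$ with the following property. A composition of $k$ independent pairs $\alpha\circ\beta$ is constant on the letters of $\mathcal V$ in each component of the support graph, except with probability at most $C\theta^k$. If one alphabet is binary and $0<\rho<1$, we can take $\theta=\rho^2$.

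*Proof.* Choose the values of $\alpha$ and $\beta$ at different letters independently. In each component, fix a root in $\mathcal V$. With positive probability, $\alpha$ and $\beta$ move every vertex other than a root one step closer to its root. In that case, $\alpha\circ\beta$ fixes the roots and moves every other letter of $\mathcal V$ two steps closer. A run of $|\mathcal V|$ such pairs is constant on each component. All maps preserve components, so any composition that contains such a run is constant on each component too. Among $k$ pairs, there are $\lfloor k/|\mathcal V|\rfloor$ independent chances for a run. This proves the first claim.

Now let $\mathcal U=\{0,1\}$. Order $\mathcal V$ so that $\Pr\{U=1\mid V=v\}$ is nondecreasing. Then the law of $V$ given $U=1$ stochastically dominates its law given $U=0$. Generate each map from a single uniform variable by conditional quantiles. Both maps are then nondecreasing. Thus $\beta\circ\alpha$ is nonconstant with probability
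$$\mathbb E[\beta(\alpha(1))-\beta(\alpha(0))].$$
This is the nontrivial eigenvalue of the two-state chain $U\to V\to U$, which is $\rho^2$. The composition of $k$ pairs contains $k-1$ independent factors $\beta\circ\alpha$, so it is nonconstant with probability at most $\rho^{2(k-1)}$. If $\mathcal V$ is binary, apply the same argument to $\alpha\circ\beta$. ∎

We choose $\theta$ so that Lemma 5 also holds with $U$ and $V$ exchanged. In the binary case, $\theta=\rho^2$ does so.

**Theorem 4.** For a finite source, every sequence of $(f_n,n,N,\boldsymbol\lambda)$-codes satisfies
$$\log\log|f_n|\le NH(W)+o(N).$$
If $H(W)=0$, then moreover
$$\log\log|f_n|\le(2+o(1))\,\frac{\log n\,\log N}{\log(1/\theta)} .$$

*Proof.* By symmetry, it suffices to bound $M=|\mathcal A|$. Let every forward and backward map act letter by letter, by independent copies of the maps from Lemma 5. Take $k=\lceil\log N/\log(1/\theta)\rceil$.

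Let $\mathcal W$ be a set of component sequences with probability at least $1-\Delta/4$ and $\log|\mathcal W|\le NH(W)+o(N)$. If $H(W)=0$, take $|\mathcal W|=1$. For $\mathbf w\in\mathcal W$, let $\mathcal V_{\mathbf w}$ be the product set of all $v$ with component sequence $\mathbf w$. Let $\mathcal T$ be the union of these sets.

Every word maps $\mathcal V_{\mathbf w}$ into itself. Splitting off the last $k$ pairs of a word shows that each point of $\mathcal Q$ lies in $w_0(\mathcal V_{\mathbf w})$, for some word $w_0$ of length $k$ and some $\mathbf w\in\mathcal W$. This image is a product of $N$ independent random sets, each of expected size at most $1+C|\mathcal V|\theta^k$. Since $N\theta^k\le1$,
$$\mathbb E|\mathcal Q|\le|\mathcal W|\,(2k^2L^2)^k\,e^{C|\mathcal V|}.$$
As $|\gamma(\mathcal Q)|\le|\mathcal Q|$, Theorem 2 applies with $B=16\,\mathbb E|\mathcal Q|$. Again $\log(kL)=(1+o(1))\log n$, so
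$$\log\log M\le\log|\mathcal W|+(2+o(1))\,\ell/\log(1/\theta).$$
Both claims follow, since $\ell=o(N)$ by (1). ∎

### E. Identification

Let $M_K(n,N)$ be the largest $M$ for which $K$-ID with $M$ messages has a code with parameters $n,N,\boldsymbol\lambda$.

**Theorem 5.** Fix a nondegenerate discrete memoryless multiple-access channel and $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1<1$. Let $n,N\to\infty$ subject to (1), and let $1\le K\le n^{o(1)}$.

(a) For a Gaussian source with correlation $0<\rho<1$,
$$\lim\frac{\log\log M_K(n,N)}{\log n\,\log N}=\frac1{\log(1/\rho^2)} .$$

(b) For every finite source,
$$\lim\frac{\log\log M_K(n,N)}{N}=H(W).$$

(c) For a finite source with maximal correlation $0<\rho<1$, every limit point of the ratio in (a) lies in
$$\Big[\frac1{\log(1/\rho^2)},\ \frac2{\log(1/\theta)}\Big].$$
Here $\theta<1$ depends only on the source, and $\theta=\rho^2$ if one source alphabet is binary.

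The lower bounds need no local randomness. The upper bounds hold even if the decoder observes both source sequences.

*Proof.* For $M>K$, the $K$-ID function $f$ has distinct rows and distinct columns, and $M\le|f|\le M^K$. Thus $\log\log|f|$ and $\log\log M$ differ by at most $\log K=o(\ell)$.

Let $\mathbf 1_b\in\mathbb R^M$ be the indicator vector of a set $b$. The unit vectors
$$p_a=\frac{(\mathbf 1_{\{a\}},\,1)}{\sqrt2},\qquad q_b=\frac{(2\cdot\mathbf 1_b,\,-1)}{\sqrt{4K+1}}$$
show that $f$ has margin $(8K+2)^{-1/2}=n^{-o(1)}$.

The lower bounds now follow from Theorem 1, and the upper bounds from Theorems 3 and 4. If $H(W)=0$, the lower bound in (b) holds because transmitting both arguments already gives $M_K\to\infty$. ∎

*Remark 1.* Theorem 5 also holds for the additive Gaussian multiple-access channel with a fixed positive power constraint on every codeword. The direct part needs only a positive transmission rate for each sender. For the converse, round every input coordinate to a multiple of $1/n$. This changes the output law by $O(n^{-1/2})$ in total variation and leaves $e^{O(n\log n)}$ possible inputs. With $h=O(n\log n)$, we still have $\log(kL)=(1+o(1))\log n$, and the proofs are unchanged.

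*Remark 2.* For noiseless links, part (a) is a sharp tradeoff between communication and correlated samples in the simultaneous message model. In particular, to test equality of $t$-bit strings with Gaussian samples, the smallest possible value of the larger of the two costs is
$$\exp\Big((1+o(1))\sqrt{\log(1/\rho^2)\,\log t}\Big).$$
It is $\Theta(\log t)$ with identical random bits and $\Theta(\sqrt t)$ with independent randomness.

**Example (correlated bits).** Let $U,V$ be uniform signs with $\mathbb E[UV]=\rho\in(0,1)$, and let $N=n$. The doubly exponential ID capacity is zero, however close $\rho$ is to one.

The senders can produce this source by taking the signs of a Gaussian source with correlation $\sin(\pi\rho/2)$. Hence Theorem 5(a) gives a second converse. Together with part (c), every limit point $R$ of $\log\log M_1(n,n)/(\log n)^2$ satisfies
$$\frac1{\log(1/\rho^2)}\le R\le\frac1{\log\big(1/\min\{\rho,\ \sin^2(\pi\rho/2)\}\big)} .$$
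The ratio of the two bounds is at most $2$, and it tends to $1$ as $\rho\to0$. For $\rho=0.1$, they give $0.217\le R\le0.270$.

## IV. Conclusion

We determined how much correlated randomness at two encoders helps identification over a nondegenerate multiple-access channel. For finite sources, doubly exponential growth requires a common part, whose entropy is the capacity. For Gaussian sources, the scale is $\exp\exp(R(\log n)^2)$ and the capacity is $1/\log(1/\rho^2)$. The same size limits bind every Boolean function, and every function with margin $n^{-o(1)}$ can be computed at any rate below them.

Two questions remain open. First, we did not determine the constant for finite sources with $0<\rho<1$. We conjecture that it is again $1/\log(1/\rho^2)$. For binary sources, our proof loses a factor of two because it waits for exact coalescence, whereas Lemma 4 lets the Gaussian proof stop after half as many rounds. Second, our direct part loses a constant factor when $K$ grows like a power of $n$, and we do not know the capacity in that range.

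## References

[1] J. Rosenberger, H. Boche, J. A. Cabrera, and C. Deppe, "Function computation and identification over locally homomorphic multiple-access channels," arXiv preprint, Apr. 2024.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] W. Labidi et al., "Identification codes and post-Shannon communication: Theory, architectures, and emerging applications," arXiv:2607.14666, 2026.

[4] A. C.-C. Yao, "Some complexity questions related to distributive computing," in *Proc. STOC*, 1979.

[5] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[6] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *Proc. STOC*, 1996.

[7] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. CCC*, 1997.

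[8] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[9] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[10] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[12] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," in *Proc. ICALP*, 2014; arXiv:1508.06395.

[13] C. L. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," in *Proc. ITCS*, 2015; arXiv:1411.3603.

[14] B. Ghazi and T. S. Jayram, "Resource-efficient common randomness and secret-key schemes," in *Proc. SODA*, 2018; arXiv:1707.08086.

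[15] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122, 2026.

[16] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, vol. 29, 1999.

[17] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Oper. Res. Lett.*, vol. 18, 1995.

[18] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

[19] D. Jetchev and K. Pietrzak, "How to fake auxiliary input," in *Proc. TCC*, 2014.

[20] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[21] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

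[22] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.
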